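\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Fractional signature: uniqueness without time augmentation and nonlinear Caputo equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The fractional signature is known to determine the solutions of linear Caputo controlled equations. For every order $0<\alpha<1$, we prove that it determines the driving path itself, up to translation and one scaling symmetry, and hence the solutions of nonlinear equations too. No time coordinate is added to the path. The result applies to every $C^1$ path with nonvanishing velocity that is not contained in a line, and to every piecewise linear path with four pairwise non-parallel segments. Some hypothesis is necessary: we exhibit two smooth scalar paths with the same fractional signature that are distinguished by a quadratic equation.\\
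\vspace{0in}\\
\noindent\textbf{MS-Classification 2020:} 60L10, 26A33, 34A08, 60G52
\end{abstract}

\section{Introduction}
The iterated integrals of a path retain almost everything about it. This was proved for piecewise regular paths by \citet{chen}. Later, \citet{hl} and \citet{bgly} showed that only the starting point, the parametrisation and the tree-like pieces are lost. It is the reason why the signature, which arises from linear controlled equations, also determines the solutions of nonlinear ones.

\citet{cj} introduced a fractional signature $S^\alpha(X)$, which is a case of the Volterra signature of \citet{ht}. Their main result (Theorem 2) concerns the Caputo equation ${}^cD^\alpha Y=V(Y)\dot X$, $Y_a=y$, with $X$ of class $C^1$ and $V$ \emph{linear}. It says that the Picard iterates are linear combinations of signature terms, so that $V$, $y$ and $S^\alpha(X)_{a,t}$ determine $Y_t$. They leave open whether $S^\alpha(X)$ characterises the path.

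\citet{hhpt} obtain the linear expansion for general kernels and prove injectivity for augmented paths. For nonlinear equations, \citet{chpp} and \citet{aft} enlarge the signature with further iterated integrals, and their separation results also use time augmentation. Here we keep the original signature and add no coordinate. For a large class of paths we answer the uniqueness question (Theorem \ref{t:unique}) and remove the linearity of $V$ (Theorem \ref{t:nonlinear}). Proposition \ref{p:counter} shows that linearity cannot be removed for all paths.

We now fix the notation. Throughout, $0<\alpha<1$ and paths are continuous and piecewise $C^1$. Put $k(x)=x^{\alpha-1}/\Gamma(\alpha)$ for $x>0$ and $k(x)=0$ otherwise, and
\[
Ig(z)=\int_\R k(z-x)g(x)\,dx,\qquad Kg(x)=\int_\R k(z-x)g(z)\,dz .
\]
A \emph{profile} is a piecewise continuous function on $\R$ with bounded support that vanishes on $(-\infty,0]$. We give it the value $0$ at its finitely many discontinuities, so the set where it is nonzero is open. The profile of $X:[a,b]\to\R^d$ is its velocity read backwards: $u(x)=\dot X_{b-x}$ for $0<x<b-a$, and $u(x)=0$ elsewhere.

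\begin{defi}[Fractional signature]
For scalar profiles $g_1,\dots,g_n$, and with $x_0=0$, let
\[
M(g_1,\dots,g_n)=\int_{0<x_1<\dots<x_n}\prod_{j=1}^n k(x_j-x_{j-1})g_j(x_j)\,dx_1\cdots dx_n .
\]
The fractional signature of a path $X$ with profile $u$ consists of the number $1$ and the terms $S^\alpha(X)_{a,b}^{i_1,\dots,i_n}=M(u^{i_n},\dots,u^{i_1})$.
\end{defi}

This is the definition of \citet{cj} after the substitution $x=b-t$. A change of variables shows that the signature is unchanged when $u$ is replaced by a \emph{dilation} $u_c(x)=c^\alpha u(cx)$, $c>0$.

\begin{defi}[Admissible path]
A cone is a set $\{v\in\R^d:|\omega\cdot v|>\beta|v|\}$ with $|\omega|=1$ and $0<\beta<1$. Given disjoint cones $\mathcal C_1,\dots,\mathcal C_m$, a sequence $i_1,\dots,i_n$ with $i_j\ne i_{j+1}$ occurs in $u$ if there are $x_1<\dots<x_n$ with $u(x_j)\in\mathcal C_{i_j}$. A path is admissible if there are four disjoint cones, each containing a value of its profile, for which the sequences that occur have bounded length.
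\end{defi}

For example, suppose that on each of finitely many closed pieces $\dot X$ is either continuous and nowhere zero, or real analytic. On each nonconstant piece, the line spanned by $\dot X$ then extends to a uniformly continuous function of time. Taking narrow cones, we see that such a path is admissible as soon as it has four pairwise non-parallel velocities. In particular, every $C^1$ path with nonvanishing velocity that is not contained in a line is admissible, and for $d\ge2$ these paths form a dense open subset of $C^1([a,b];\R^d)$. Admissible paths may also pause, or retrace themselves so that their classical signature is trivial.

\section{Fractional signature and stable subordinators}
Let $\sigma$ be the $\alpha$-stable subordinator, started at $x$ under $\PP_x$, and write $\PP=\PP_0$. We use the following standard facts, together with the compensation formula for sums over jumps (see \citet{bertoin}). The process is strictly increasing, is the sum of its jumps, and has L\'evy density $\nu(x)=\alpha x^{-1-\alpha}/\Gamma(1-\alpha)$. Its potential operator is $\E_x\int_0^\infty g(\sigma_r)dr=Kg(x)$. For $x<q$, its first position beyond $q$ has density
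\begin{equation}\label{e:over}
\frac{\sin\pi\alpha}{\pi}\,\frac{(q-x)^\alpha}{(y-q)^\alpha(y-x)},\qquad y>q .
\end{equation}
By the Markov property,
\begin{equation}\label{e:fk}
M(g_1,\dots,g_n)=\E\int_{0<r_1<\dots<r_n}g_1(\sigma_{r_1})\cdots g_n(\sigma_{r_n})\,dr_1\cdots dr_n .
\end{equation}
Thus the fractional signature is an expected classical signature. This is a term by term form of the Feynman--Kac formula of \citet{kol}.

For a scalar profile $f$ we write $A^f_r=\int_0^rf(\sigma_s)ds$ and $A^f=A^f_\infty$. By \eqref{e:fk}, the time spent in $[0,L]$ has moments $n!\,L^{n\alpha}/\Gamma(1+n\alpha)$. Hence $\sup_r|A^f_r|$ has finite exponential moments of every order, uniformly in the starting point.

\begin{prop}\label{p:basic}
\begin{enumerate}
\item[(i)] Let $0<x_1<\dots<x_n$ be continuity points of a profile $u$. The step function $\sum_ju(x_j)\one_{(j-1,j)}$ lies in the support of the law of $u(\sigma_\cdot)$ in $L^1(0,\infty)$.
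\item[(ii)] For a scalar profile $f$ and any $y$, we have $A^f\neq0$ $\PP_y$-almost surely on the event that $\sigma$ visits $\{f\ne0\}$.
\item[(iii)] Let $J$ be a bounded open interval and let $f_1,\dots,f_j$ be scalar profiles, each nonzero at some point smaller than $\sup J$. Then
$\E\int_0^\infty\one\{\sigma_r\in J\}\prod_i\one\{A_r^{f_i}\ne0\}\,dr>0$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Fix $\varepsilon>0$. For small $\delta$, with positive probability the jumps smaller than $\delta$ add up to less than $\varepsilon$ by time $n+1$. The larger jumps form an independent Poisson process. With positive probability exactly $n+1$ of them occur by that time, at times within $\varepsilon$ of $0,1,\dots,n$, the first $n$ having sizes within $\varepsilon$ of $x_1,x_2-x_1,\dots,x_n-x_{n-1}$ and the last one leading beyond the support of $u$. On this event the $L^1$ distance to the step function tends to $0$ with $\varepsilon$.

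(ii) The set $\{f\ne0\}$ is a countable union of open intervals $J$ on which $f$ has constant sign. If $\sigma$ visits $J$, then it jumps from a point of $J$. By the Markov property and the compensation formula, the expected number of such jumps on the event $\{A^f=0\}$ is
\[
\E_y\int_\R\int_0^\infty\one\{\sigma_r\in J,\ \sigma_r<z\}\,\nu(z-\sigma_r)\,m_z(-A_r^f)\,dr\,dz,\qquad m_z(t)=\PP_z(A^f=t).
\]
Each $m_z$ vanishes outside a countable set, and $A^f_r$ is strictly monotone while $\sigma_r\in J$. So the inner integral is zero.

(iii) Shrink $J=(s,t)$ so that each $f_i\one_{(0,s)}$ is nonzero. By the construction in (i), with positive probability $\sigma$ visits $J$ and all the sets $\{f_i\one_{(0,s)}\ne0\}$. By (ii), all the $A_r^{f_i}$ are then nonzero when $\sigma$ enters $J$. Right continuity gives the claim.
\end{proof}

Next we show that the signature determines many integrals that are not among its terms. A \emph{letter} is a Lipschitz function $\ell:\R^d\to\R$ with $\ell(tv)=t\ell(v)$ for all $t\in\R$. Coordinates are letters. To each cone we attach the letter $(\omega\cdot v-\beta|v|)_+-(-\omega\cdot v-\beta|v|)_+$, which is nonzero exactly on that cone.

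We need two known results on the classical signature of continuous paths of bounded variation.
\begin{itemize}
\item The signature of $Z:[0,T]\to\R^d$ is trivial if and only if $Z=\Lambda\circ\tau$, where $\tau$ is a continuous loop in a real tree and $\Lambda$ is a map from the tree to $\R^d$ (\citet{hl}; \citet[Theorem 1.1]{bgly}).
\item If two random signatures have the same expectation, and its levels $\mathbf s_n$ satisfy $\sum_nR^n\|\mathbf s_n\|<\infty$ for all $R>0$, then they have the same law (\citet[Proposition 6.1]{cl}).
\end{itemize}

\begin{prop}[Change of letters]\label{p:letters}
Let $u,\tilde u$ be the profiles of two paths with the same fractional signature. Then, for all letters $\ell_1,\dots,\ell_n$,
\[
M(\ell_1(u),\dots,\ell_n(u))=M(\ell_1(\tilde u),\dots,\ell_n(\tilde u)).
\]
Moreover, for any disjoint cones, the same sequences occur in $u$ and in $\tilde u$.
\end{prop}
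\begin{proof}
For a vector-valued $z\in L^1(0,\infty)$, let $S(z)$ be the classical signature of its primitive. Each of its terms is continuous on $L^1$. Let $h$ be a map on $\R^d$ whose finitely many components are letters. We claim that, for bounded $z,z'$ with bounded support,
\begin{equation}\label{e:funct}
S(z)=S(z')\quad\Longrightarrow\quad S(h(z))=S(h(z')).
\end{equation}
Since $h$ is odd, it commutes with concatenation and reversal of paths. It therefore suffices to show that $S(h(z))$ is trivial when $S(z)$ is.

Write the primitive of $z$ as $\Lambda\circ\tau$. The map $\Lambda$ is continuous on the image of $\tau$, because $\tau$ is a quotient map. For $s<t$, let $\gamma$ be the curve traced by $\Lambda$ along the geodesic from $\tau(s)$ to $\tau(t)$. The path $\tau|_{[s,t]}$ passes in order through any finite set of points of this geodesic, so $\gamma$ has length $L\le\int_s^t|z|$. Parametrise $\gamma$ by arc length and put $H(s,t)=\int_0^Lh(\gamma')$. Three points of a tree span a tripod and $h$ is odd, so $H(0,t)=H(0,s)+H(s,t)$. In particular $H(0,\cdot)$ is Lipschitz.

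Let $s$ be a Lebesgue point of $z$ and write $z(s)=|z(s)|\omega$ with $|\omega|=1$. As $t\downarrow s$, both $L$ and $\omega\cdot\int_s^tz$ equal $(t-s)|z(s)|+o(t-s)$. Therefore
\[
\int_0^L|\gamma'-\omega|^2=2\Big(L-\omega\cdot\int_s^tz\Big)=o(t-s).
\]
By the Cauchy--Schwarz inequality, $H(s,t)=(t-s)h(z(s))+o(t-s)$. Thus $\int_0^th(z)=H(0,t)$, which depends only on $\tau(t)$. Hence $S(h(z))$ is trivial, and \eqref{e:funct} follows.

By \eqref{e:fk}, the random signatures $S(u(\sigma_\cdot))$ and $S(\tilde u(\sigma_\cdot))$ have the same expectation. Its $n$-th level is bounded by $C^n/\Gamma(1+n\alpha)$, so they have the same law. By inner regularity, the laws of $u(\sigma_\cdot)$ and $\tilde u(\sigma_\cdot)$ are carried by a countable union of compact subsets of $L^1$ consisting of bounded functions with bounded support. On this union, \eqref{e:funct} gives $S(h(z))=\Phi(S(z))$ for a map $\Phi$. This map is continuous on the image of each compact set, and so it is Borel. Consequently $S(h(u(\sigma_\cdot)))$ and $S(h(\tilde u(\sigma_\cdot)))$ have the same law. Taking expectations proves the first assertion.

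Finally, let the components $h^i$ be the letters of disjoint cones. If $i_1,\dots,i_n$ does not occur in $u$, the corresponding term of $S(h(u(\sigma_\cdot)))$ is identically zero. If it occurs at $x_1<\dots<x_n$, this term takes the value $\prod_jh^{i_j}(u(x_j))\ne0$ at the step function of Proposition \ref{p:basic}(i), so it is nonzero with positive probability. Hence the law determines which sequences occur.
\end{proof}

\section{Fractional signature across a gap}
Letters allow us to delete the parts of a path that point in given directions, and so to open a gap in its profile. In this section we recover what lies beyond such a gap.

\begin{defi}[Chain with a gap]
Scalar profiles $f_1,\dots,f_N$, $N\ge2$, form a chain with a gap if the sets $E_j=\{f_j\ne0\}$ are nonempty, $\sup E_j\le\inf E_{j+1}$ for all $j<N$, and $p:=\sup E_{N-1}<q:=\inf E_N$.
\end{defi}

For such a chain, and for $x<p$, $y>q$ and $n\ge0$, put
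\[
\xi(x)=\frac{p-x}{q-x},\qquad \eta(y)=\frac{y-q}{y-p},\qquad c_n=\frac{\Gamma(n+1-\alpha)}{\Gamma(1-\alpha)\,n!},\qquad B_n=c_n\xi^n(1-\xi)^{1-\alpha},
\]
\[
\rho_n(x)=\frac{(q-p)\,\xi(x)^n}{\Gamma(1-\alpha)(p-x)^\alpha(q-x)},\qquad
\kappa_n(y)=\frac{\sin\pi\alpha}{\pi c_n}\,\frac{(q-p)^\alpha\,\eta(y)^n}{(y-q)^\alpha(y-p)} .
\]
We extend $\rho_n$ and $\kappa_n$ by zero. Taking $\xi$ or $\eta$ as the variable of integration reduces each of the following identities to a beta integral:
\begin{equation}\label{e:beta}
\int\kappa_n=1,\qquad K\rho_n(x)=B_n(x),\qquad I\kappa_n(y)=k(y-p)\,\eta(y)^n .
\end{equation}
Also $1-\xi(x)\eta(y)=\frac{(q-p)(y-x)}{(q-x)(y-p)}$. Summing a geometric series, we find that the density \eqref{e:over} equals $\sum_nB_n(x)\kappa_n(y)$.

Below, $\psi$ is a Borel function of at most exponential growth and $\lambda\in\R$. Define
\begin{align*}
\Psi_r^\lambda&=\exp\big(\lambda A_r^{f_{N-1}}\big)\prod_{j<N}\one\{A_r^{f_j}\ne0\},
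& G(\lambda,\psi)&=\E\big[\Psi_\infty^\lambda\,\psi(A^{f_N})\big],\\
P_n(\lambda)&=\E\int_0^\infty\Psi_r^\lambda\,\rho_n(\sigma_r)\,dr,
& Q_n(\psi)&=\int\kappa_n(y)\,\E_y\psi(A^{f_N})\,dy .
\end{align*}
Each $Q_n$ is a probability law on $\R$. By \eqref{e:beta}, its mean is
\begin{equation}\label{e:mean}
Q_n(\mathrm{id})=\int\kappa_n\,Kf_N=\int_q^\infty f_N(y)\,k(y-p)\,\eta(y)^n\,dy .
\end{equation}
The Markov property at the passage of level $q$ gives
\begin{equation}\label{e:F}
\E_x\psi(A^{f_N})=\sum_{n\ge0}B_n(x)\,Q_n(\psi),\qquad x<p .
\end{equation}

\begin{prop}[Separation of the two sides]\label{p:sep}
We have $G(\lambda,\psi)=\sum_{n\ge0}P_n(\lambda)Q_n(\psi)$ and $0<P_{n+1}(\lambda)\le(p/q)P_n(\lambda)<\infty$.
\end{prop}
\begin{proof}
First let $\psi\geq0$ be bounded, and denote the function \eqref{e:F} by $F$. Let $\Theta_r=\chi(A_r^{f_1},\dots,A_r^{f_{N-1}})$ with $\chi\in C_b^1$. Then $\Theta$ is absolutely continuous, and $\dot\Theta_r=0$ unless $\sigma_r<p$. The Markov property and \eqref{e:beta} give
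\begin{align*}
\E[\Theta_\infty\psi(A^{f_N})]&=\Theta_0F(0)+\E\int_0^\infty\dot\Theta_rF(\sigma_r)\,dr,\\
\E\int_0^\infty\Theta_r\rho_n(\sigma_r)\,dr&=\Theta_0B_n(0)+\E\int_0^\infty\dot\Theta_rB_n(\sigma_r)\,dr .
\end{align*}
Since $\xi\le p/q$ on $[0,p)$, the series \eqref{e:F} converges uniformly there. Hence
\[
\E[\Theta_\infty\psi(A^{f_N})]=\sum_nQ_n(\psi)\,\E\int_0^\infty\Theta_r\rho_n(\sigma_r)\,dr .
\]
Both sides are integrals of $\chi$ against finite positive measures. So the identity extends to all Borel $\chi\ge0$, and then to general $\psi$ by monotone convergence and linearity. This proves the expansion, and $\psi=1$ shows that the $P_n$ are finite. The other inequalities follow from $\xi\le p/q$ and Proposition \ref{p:basic}(iii).
\end{proof}

Write $\psi_\mu(t)=e^{\mu t}$, $F_\mu(y)=\E_y\psi_\mu(A^{f_N})$ and
\[
R_n(\mu)=c_nQ_n(\psi_\mu)=\int\eta^n\kappa_0F_\mu .
\]
The numbers $R_n(\mu)$ are positive and decrease with $n$.

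\begin{prop}[Concentration at the ends of the gap]\label{p:conc}
For a suitable sign, $P_{n+1}(\lambda)/P_n(\lambda)\to0$ for all $n$ as $\lambda\to\pm\infty$. For a suitable and possibly different sign, $R_{n+1}(\mu)/R_n(\mu)\to0$ for all $n$ as $\mu\to\pm\infty$.
\end{prop}
\begin{proof}
Changing signs, we may assume that $\{f_{N-1}>0\}$ accumulates at $p$ and that $\{f_N>0\}$ accumulates at $q$. We let $\lambda,\mu\to+\infty$.

Put $U_\lambda(J)=\E\int_0^\infty\Psi^\lambda_r\one\{\sigma_r\in J\}dr$. Given $0<s<p$, choose $J=[t,t+2\delta]\subset(s,p)$ on which $f_{N-1}\ge\varepsilon>0$. The process jumps from $[0,s]$ into $[t,t+\delta]$ at most once, and at rate at least $\delta\nu(p)$. After such a jump at time $r$, it stays in $J$ for two units of time with probability at least $\PP(\sigma_2\le\delta)>0$. In that case $\Psi^\lambda_{r'}\ge e^{\lambda\varepsilon}\Psi_r^\lambda$ for all but at most one $r'\in[r+1,r+2]$. The compensation formula yields
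\[
U_\lambda(J)\ge\delta\nu(p)\,\PP(\sigma_2\le\delta)\,e^{\lambda\varepsilon}\,U_\lambda([0,s]).
\]
On the other hand,
\[
P_n\ge U_\lambda(J)\inf_J\rho_n,\qquad P_{n+1}\le U_\lambda([0,s])\sup_{[0,s]}\rho_{n+1}+\xi(s)P_n .
\]
Thus $\limsup P_{n+1}/P_n\le\xi(s)$, and we let $s\uparrow p$.

Given $s>q$, choose instead $J=[t,t+2\delta]\subset(q,s)$ on which $f_N\ge\varepsilon>0$. Keep only the trajectories that stay in $J$ until some time in $[1,2]$ and jump beyond $s$ at that time. Since $\nu$ is decreasing,
\[
F_\mu(y)\ge\PP(\sigma_2\le\delta)\,e^{\mu\varepsilon}\int_s^\infty\nu(z)F_\mu(z)\,dz,\qquad y\in[t,t+\delta].
\]
The ratio $\kappa_0/\nu$ is bounded on $[s,\infty)$, so $\int_s^\infty\kappa_0F_\mu=o(R_n(\mu))$. Thus $\limsup R_{n+1}/R_n\le\eta(s)$, and we let $s\downarrow q$.
\end{proof}

We can now extract the terms of the expansion one at a time, without knowing $p$, $q$ or the signs. The argument is in the spirit of the separability criterion for nonnegative factorisations of \citet{ds}.

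\begin{prop}[Identification of the expansion]\label{p:ident}
Two chains with a gap that have the same function $G$ have the same $P_n$ and $Q_n$ for all $n$.
\end{prop}
\begin{proof}
Let $\psi_*=\one_{\R\setminus\{0\}}$ and $\theta_n=Q_n(\psi_*)$. We first check that $\theta_n$ is strictly decreasing. Let $T$ be the time that $\sigma$ spends in $E_N$. By Proposition \ref{p:basic}(ii), $\E_y\psi_*(A^{f_N})=\PP_y(T>0)$, so $\theta_n>0$. This function of $y$ is the increasing limit of $H_\beta(y)=1-\E_ye^{-\beta T}$ as $\beta\to\infty$. The Markov property gives $H_\beta=Km_\beta$, where $m_\beta=\beta\one_{E_N}(1-H_\beta)\ge0$. By \eqref{e:beta},
\[
\theta_n=\lim_{\beta\to\infty}\int_{E_N}m_\beta(y)\,k(y-p)\,\eta(y)^n\,dy,
\]
and so $\theta_{n+1}\le\eta(\sup E_N)\,\theta_n<\theta_n$.

We proceed by induction. Suppose that $G$ determines $P_i$ and $Q_i$ for $i<n$. It then determines $G_n=\sum_{i\ge n}P_iQ_i$. We have
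\begin{equation}\label{e:mix}
\frac{G_n(\lambda,\psi)}{G_n(\lambda,1)}=\sum_{i\ge n}a_i(\lambda)Q_i(\psi),\qquad a_i=\frac{P_i}{\sum_{j\ge n}P_j},
\end{equation}
and $\sup_\lambda a_n(\lambda)=1$ by Propositions \ref{p:sep} and \ref{p:conc}. For $\psi=\psi_*$, the quotient \eqref{e:mix} lies between $a_n\theta_n$ and $\theta_n-(1-a_n)(\theta_n-\theta_{n+1})$. Its supremum over $\lambda$ is therefore $\theta_n$, and $a_n\to1$ along every maximising sequence. Such a sequence can be chosen from $G_n$ alone. Along it, \eqref{e:mix} tends to $Q_n(\psi)$ for every bounded $\psi$. This determines the law $Q_n$.

Finally,
\[
0\le\frac{G_n(\lambda,\psi_\mu)}{Q_n(\psi_\mu)}-P_n(\lambda)\le\frac{R_{n+1}(\mu)}{R_n(\mu)}\sum_{i>n}\frac{c_n}{c_i}P_i(\lambda).
\]
The last series converges because $1/c_i=O(i^\alpha)$. By Proposition \ref{p:conc}, $P_n(\lambda)=\inf_\mu G_n(\lambda,\psi_\mu)/Q_n(\psi_\mu)$, which completes the induction.
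\end{proof}

We also need three continuation properties. The first is the familiar antilocality of fractional operators. We use it in the manner of the fractional Calder\'on problem of \citet{gsu}.

\begin{prop}[Continuation]\label{p:cont}
Let $g\in L^1(\R)$ have bounded support.
\begin{enumerate}
\item[(i)] If $g=Ig=0$ a.e.\ on a nonempty open interval $J$, then $g=0$ a.e.\ on $(-\infty,\sup J)$.
\item[(ii)] Given a chain with a gap, if $g$ is supported in $(-\infty,p]$ and $\int g(x)\,\E_x[(A^{f_N})^m]\,dx=0$ for all $m\ge0$, then $g=0$ a.e.
\item[(iii)] If $f_1,f_2$ is a chain with a gap, then $\E[(A^{f_1})^mA^{f_2}]\ne0$ for some $m\ge0$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Differentiate $Ig$ repeatedly at a point $z\in J$. As $\alpha$ is not an integer, we obtain $\int_{x\le\inf J}(z-x)^{\alpha-1-n}g(x)\,dx=0$ for all $n\ge0$. Now apply the Weierstrass approximation theorem in the variable $1/(z-x)$.

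(ii) Summing the exponential series gives $\int gF_\mu=0$. By \eqref{e:F}, $\sum_ng_nR_n(\mu)=0$, where the numbers $g_n=\int g\,\xi^n(1-\xi)^{1-\alpha}$ are absolutely summable. If $g_n$ were the first nonzero one, dividing by $R_n(\mu)$ would contradict Proposition \ref{p:conc}. So all the $g_n$ vanish, and the Weierstrass theorem applies in the variable $\xi$.

(iii) Suppose the contrary. The signed measure $\E[A^{f_2};\,A^{f_1}\in\cdot\,]$ has an entire Laplace transform and zero moments, so it vanishes. Hence $\sum_nP_n(\lambda)Q_n(\mathrm{id})=G(\lambda,\mathrm{id})=0$. Arguing as in (ii) with $P_n$ in place of $R_n$, we get $Q_n(\mathrm{id})=0$ for all $n$. Then \eqref{e:mean} forces $f_2=0$, a contradiction.
\end{proof}

\section{Uniqueness of the fractional signature}
We are ready for the uniqueness theorem. Only one of the two paths is assumed to be admissible.

\begin{teo}\label{t:unique}
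Let $0<\alpha<1$, let $X:[a,b]\to\R^d$ be admissible and let $\tilde X:[\tilde a,\tilde b]\to\R^d$ be any piecewise $C^1$ path. Extend both paths as constants to the left of their intervals. Then $S^\alpha(X)_{a,b}=S^\alpha(\tilde X)_{\tilde a,\tilde b}$ if and only if there is $c>0$ such that
\begin{equation}\label{e:dil}
\tilde X_{\tilde b}-\tilde X_{\tilde b-x}=c^{\alpha-1}\big(X_b-X_{b-cx}\big)\qquad\text{for all }x\ge0 .
\end{equation}
In particular, if both paths are defined on $[a,b]$ and neither is constant near $a$, their fractional signatures agree if and only if $X-\tilde X$ is constant.
\end{teo}
\begin{proof}
In terms of profiles, \eqref{e:dil} says that $\tilde u=u_c$, so it is sufficient. In the last assertion both supports end at $b-a$, which forces $c=1$. It remains to prove that \eqref{e:dil} is necessary. Suppose that the signatures agree. Equalities between functions below hold almost everywhere.

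\emph{Step 1: opening a gap.} The set where $u$ lies in one of the four cones splits into \emph{runs}: two points are in the same run if they have the same cone and no point of another cone lies between them. Runs are open sets. They are finite in number, and the list of their cones is the unique longest sequence that occurs. By Proposition \ref{p:letters}, $\tilde u$ has the same finite list.

Number the cones so that their last runs come in the order $\mathcal C_1,\mathcal C_2,\mathcal C_3,\mathcal C_4$. The run immediately after the last run of $\mathcal C_2$ belongs to $\mathcal C_3$ or to $\mathcal C_4$. Let $\mathcal C'$ be the other one of these two cones.

Now keep only $\mathcal C_2$ and $\mathcal C'$, and let $E_1,\dots,E_N$ be the runs of $u$ for this pair. Let $h_j$ be the letter of the cone of $E_j$, and put $f_j=h_j(u)\one_{E_j}$. The run $E_{N-1}$ belongs to $\mathcal C_2$, the run $E_N$ belongs to $\mathcal C'$, and a discarded run lies between them. So $f_1,\dots,f_N$ is a chain with a gap $(p,q)$. The same construction for $\tilde u$ gives a chain $\tilde f_1,\dots,\tilde f_N$ with a gap $(\tilde p,\tilde q)$, and with the same letters $h_j$. Replacing $\tilde u$ by a dilation, we assume that $\tilde q-\tilde p=q-p$. We shall prove that $\tilde u=u$.

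\emph{Step 2: the last run.} Let $n_1,\dots,n_{N-1}\ge1$ and $n_N\ge0$. Consider the integral $M$ whose arguments are $n_1$ copies of $h_1(u)$, then $n_2$ copies of $h_2(u)$, and so on. Where the integrand is nonzero, the index of the run increases strictly from each group of variables to the next, and it is at most $N-1$ in group $N-1$. Hence group $j$ lies in $E_j$. By \eqref{e:fk}, the integral equals
\[
\E\prod_{j=1}^N\frac{(A^{f_j})^{n_j}}{n_j!}.
\]
By Proposition \ref{p:letters}, these numbers are the same for both chains. They give all the moments of the measure $\E[\prod_{j<N}(A^{f_j})^2;\,(A^{f_1},\dots,A^{f_N})\in\cdot\,]$, whose Laplace transform is entire. So the two joint laws agree on the set where the first $N-1$ coordinates are nonzero, and both chains have the same function $G$.

Put $o=p-\tilde p$ and $\hat u=\tilde u(\cdot-o)$. Proposition \ref{p:ident}, formula \eqref{e:mean} and the Weierstrass theorem give
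\begin{equation}\label{e:last}
\tilde f_N(\cdot-o)=f_N .
\end{equation}

\emph{Step 3: the interval $(0,p)$.} For a word $w$ of letters and a letter $\ell$, define
\[
\phi_\emptyset=k,\qquad\hat\phi_\emptyset=k(\cdot-o),\qquad\phi_{w\ell}=I(\ell(u)\phi_w),\qquad\hat\phi_{w\ell}=I(\ell(\hat u)\hat\phi_w).
\]
The function $\Delta(w,\ell)=\ell(u)\phi_w-\ell(\hat u)\hat\phi_w$ is integrable with bounded support, and $I\Delta(w,\ell)=\phi_{w\ell}-\hat\phi_{w\ell}$.

Let $\mathcal L_j$ be the set of letters that vanish outside the cone of $E_j$. Let $\mathcal W_j$ be the set of words having a subsequence $\ell_1\cdots\ell_j$ with $\ell_i\in\mathcal L_i$, so that $\mathcal W_0$ contains all words. Put $s_j=\sup E_j$ and $w_j=h_1h_1h_2h_2\cdots h_jh_j$. For $1\le j<N$ and an open interval $J\subset(\inf E_j,s_{j+1})$, counting runs as in Step 2 and using Proposition \ref{p:basic}(iii) gives
\[
\int_J\phi_{w_j}=2^{-j}\,\E\int_0^\infty\one\{\sigma_r\in J\}\prod_{i\le j}(A_r^{f_i})^2\,dr>0 .
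\]
Consequently, for piecewise continuous $g$,
\begin{equation}\label{e:cancel}
g\,\phi_{w_j}=0\text{ on }(\inf E_j,s_{j+1})\quad\Longrightarrow\quad g=0\text{ on }(\inf E_j,s_{j+1}).
\end{equation}
We prove the following statement for $j=N-1,\dots,1$, by downward induction:
\begin{equation}\label{e:H}
\Delta(w,\ell)=0\text{ on }(-\infty,s_{j+1})\quad\text{for all }w\in\mathcal W_{j-1},\ \ell\in\mathcal L_j .
\end{equation}

Base step ($j=N-1$). The function $\ell(u)\phi_w$ vanishes outside $E_{N-1}$, and $h_N(u)=f_N$ to the right of any point of $E_{N-1}$. The analogous facts hold for $\hat u$. By \eqref{e:last}, Proposition \ref{p:letters} applied to the word $w\ell h_N\cdots h_N$, with $m\ge0$ copies of $h_N$, reads
\[
\int\Delta(w,\ell)(x)\,\E_x[(A^{f_N})^m]\,dx=0 .
\]
Since $\Delta(w,\ell)$ is supported in $(-\infty,p]$, it vanishes by Proposition \ref{p:cont}(ii).

Inductive step. Assume \eqref{e:H} for some $j\geq1$. Applying $I$, we get
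\begin{equation}\label{e:star}
\phi_{w_j}=\hat\phi_{w_j}\quad\text{on }(-\infty,s_{j+1}).
\end{equation}
Taking $w=w_j$ in \eqref{e:H} and using \eqref{e:cancel}, we find that $\ell(u)=\ell(\hat u)$ on $E_j$ for each $\ell\in\mathcal L_j$. Use this for $h_j$ and for the letters $v\mapsto v^i|h_j(v)|/|v|$. It gives $h_j(u)=h_j(\hat u)\ne0$ and $u/|u|=\hat u/|\hat u|$, so $u=\hat u$ on $E_j$ by homogeneity. Together with \eqref{e:H} for $\ell=h_j$, this shows that
\begin{equation}\label{e:onE}
u=\hat u\quad\text{and}\quad\phi_w=\hat\phi_w\quad\text{on }E_j,\text{ for all }w\in\mathcal W_{j-1}.
\end{equation}
If $j\ge2$, let $w\in\mathcal W_{j-2}$ and $\ell\in\mathcal L_{j-1}$. On $E_j$ we have $\ell(u)=\ell(\hat u)=0$, so $\Delta(w,\ell)=0$ there. Since $w\ell\in\mathcal W_{j-1}$, we also have $I\Delta(w,\ell)=0$ there. Proposition \ref{p:cont}(i), applied to intervals of $E_j$ approaching $s_j$, proves \eqref{e:H} for $j-1$.

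Thus \eqref{e:star} and \eqref{e:onE} hold for $1\le j<N$. By \eqref{e:onE}, for $w\in\mathcal W_{j-1}$ and \emph{any} letter $\ell$, both $\Delta(w,\ell)$ and $I\Delta(w,\ell)$ vanish on $E_j$. Hence $\Delta(w,\ell)=0$ on $(-\infty,s_j)$. We apply this with $\ell$ a coordinate. For $j\ge2$ we take $w=w_{j-1}$, and then \eqref{e:star} and \eqref{e:cancel} give $u=\hat u$ on $(\inf E_{j-1},s_j)$. For $j=1$ we take $w=\emptyset$. Here \eqref{e:onE} says that $k=k(\cdot-o)$ on $E_1$, so $o=0$, and then $u=\hat u$ on $(0,s_1)$. These intervals cover $(0,p)$. Therefore $\tilde p=p$ and $u=\tilde u$ on $(0,p)$.

\emph{Step 4: the interval $(p,\infty)$.} Let $h$ be the letter of $\mathcal C_1$. By the numbering of the cones, both $h(u)$ and $h(\tilde u)$ are supported in $[0,p']$ for some $p'<p$. By Step 3 they are the same nonzero profile $f$. Suppose that $g=u^i-\tilde u^i$ is nonzero for some $i$. Since $g$ vanishes on $(0,p)$, the pair $f,g$ is a chain with a gap. But \eqref{e:fk} and Proposition \ref{p:letters} give
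\[
\E[(A^f)^mA^g]=m!\,M(f,\dots,f,g)=0\qquad\text{for all }m\ge0,
\]
which contradicts Proposition \ref{p:cont}(iii). Hence $u=\tilde u$.
\end{proof}

\section{Application to nonlinear equations}
Let $V:\R^m\to\mathbb L(\R^d,\R^m)$ be continuous and let $y\in\R^m$. A solution of ${}^cD^\alpha Y=V(Y)\dot X$, $Y_a=y$, is a continuous function such that
\begin{equation}\label{e:caputo}
Y_t=y+\int_a^tk(t-s)V(Y_s)\dot X_s\,ds,\qquad t\in[a,b].
\end{equation}

\begin{teo}\label{t:nonlinear}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(i)] Let $X$ be admissible and let $\tilde X$ be a piecewise $C^1$ path with the same fractional signature. For every continuous $V$ and every $y$, the solutions driven by $X$ and by $\tilde X$ are in a bijection that preserves the terminal value. Thus, whenever \eqref{e:caputo} has a unique solution, $Y_b$ is determined by $V$, $y$ and $S^\alpha(X)_{a,b}$.
\item[(ii)] Let $V$ be Lipschitz and let $\mathcal K\subset C^1([a,b];\R^d)$ be a compact set of admissible paths. Then $X\mapsto Y_b$ is a uniform limit on $\mathcal K$ of polynomials in the terms of $S^\alpha(X)_{a,b}$.
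\end{enumerate}
\end{teo}
\begin{proof}
(i) Put $\mathcal Y(x)=Y_{b-x}$, with $\mathcal Y(x)=y$ for $x\ge b-a$. Equation \eqref{e:caputo} is equivalent to $\mathcal Y=y+K(V(\mathcal Y)u)$ on $[0,\infty)$. By a change of variables, $\mathcal Y$ solves this equation if and only if $x\mapsto\mathcal Y(cx)$ solves it with $u_c$ in place of $u$. The value at $x=0$ is unchanged, so the claim follows from Theorem \ref{t:unique}.

(ii) The Picard iterates depend continuously on $X\in\mathcal K$, and $|Y^n-Y^{n-1}|\le C^n/\Gamma(1+n\alpha)$ uniformly on $\mathcal K$. So the solution exists and $Y_b$ is continuous in $X$. The same iteration gives uniqueness. The signature is also continuous on $\mathcal K$, for the product topology. By (i) and compactness, $Y_b$ is a continuous function on the compact set $S^\alpha(\mathcal K)$. The Stone--Weierstrass theorem concludes the proof.
\end{proof}

The theorem applies to $Y_t$ whenever $X|_{[a,t]}$ is admissible. For a $C^1$ path with nonvanishing velocity, this covers every $t$ by which the path has left its initial line. For scalar paths the conclusion fails, because of a Kelvin transform.

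\begin{prop}\label{p:counter}
Let $0<\alpha<1$, $d=1$, $y=0\in\R^2$ and $V(y^1,y^2)=(1,(y^1)^2)$. There are two smooth nondecreasing paths on the same interval that have the same fractional signature and give different terminal values in \eqref{e:caputo}.
\end{prop}
\begin{proof}
Let $u$ be a scalar profile with compact support in $(0,\infty)$, and put $u^*(x)=R^\alpha x^{-2\alpha}u(R/x)$. The substitution $x_j=R/z_{n+1-j}$ gives $M(u,\dots,u)=M(u^*,\dots,u^*)$ at every level $n$.

Choose a smooth nonzero $\zeta\ge0$ supported in $(1/2,2)$ with $\zeta(1/x)=\zeta(x)$. For $R>4$, put $g(x)=x^{-\alpha}\zeta(x)$ and $\bar g(x)=x^{-\alpha}\zeta(x/R)$. The transform exchanges $g$ and $\bar g$. So $2g+\bar g$ and $g+2\bar g$ are the profiles of two paths on $[0,2R]$ with the same fractional signature.

For the profile $u=sg+t\bar g$, the second coordinate of the terminal value is $\int k\,u\,(Ku)^2$. We have $K\bar g(x)=Kg(x/R)$, and $Kg=0$ on the support of $\bar g$. As $R\to\infty$, the integral therefore tends to
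\[
(s^3+t^3)\int k\,g\,(Kg)^2+2s^2t\,M(g)M(g,g)+st^2M(g)^3 .
\]
By \eqref{e:fk}, the limits for $(s,t)=(2,1)$ and $(s,t)=(1,2)$ differ by
\[
2M(g)\big(2M(g,g)-M(g)^2\big)=2\,\E[A^g]\operatorname{Var}(A^g).
\]
This is positive, since $\E A^g>0$ and $\sigma$ jumps over $[1/2,2]$ with positive probability. Any sufficiently large $R$ gives the required pair.
\end{proof}

\section{Conclusions}
For $0<\alpha<1$, the fractional signature of an admissible path records both its shape and its timing, up to translation and the scaling \eqref{e:dil}. As a result it determines the solutions of nonlinear Caputo equations, although it is built from linear ones. This is false in general for paths in a line. Our proof does not cover paths with exactly two or three directions, paths that fail to be admissible because their direction oscillates infinitely often near zeros of the velocity, or orders $\alpha>1$. We leave these cases open.

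\end{document}
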